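# Shortest Paths with Integer Lengths in Nearly the Time of Jacobi and with Nearly Linear Work

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bellman–Ford iteration on a directed graph with $n$ nodes, $m$ arcs, integer arc lengths of magnitude at most $W$, and no negative cycles. We show that a vector lying between the true distances and the $t$th Jacobi iterate can be computed with work $m$ and parallel time $t$, up to factors polylogarithmic in $nW$. Up to such factors, $p$ processors therefore find the exact distances in time $m/p+h$, where $h$ is the number of stages needed by the Jacobi iteration. For nonnegative lengths the algorithm is deterministic and local. For general lengths it is randomized and always correct, and the bounds hold in expectation.

## 1. INTRODUCTION.

Consider the Bellman–Ford iteration $x_i:=\min_j\{a_{ij}+x_j\}$ for the distances to a destination in a graph with $n$ nodes and $m$ arcs. Tsitsiklis [1] proved that, from the standard initialization, no choice of the components updated at each stage is faster than the Jacobi choice of updating all of them. The Jacobi iteration terminates after $h$ stages, where $h$ is the least height of a shortest path tree, but it may perform $mh$ arc operations. For nonnegative lengths, the Gauss–Seidel order found by Dijkstra's algorithm uses every arc once, but it is sequential. The comparison in [1] does not cover machines with fewer than $n$ processors, on which both the number of stages and the work matter. This raises the question whether the time of the first method can be combined with the work of the second.

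For nonnegative lengths, rounding gives a positive answer if a relative error $\epsilon$ is allowed, at the price of a factor $1/\epsilon$ in time [2,3]. Bucket methods perform well for random lengths [4]. The known exact algorithms with nearly linear worst-case work take time $n^{1/2+o(1)}$ [5,6], or a smaller power of $n$ on non-sparse graphs [7,8], and they extend to negative integer lengths [9–11]. These bounds do not improve when $h$ is small. One difficulty is that the auxiliary problems created by scaling can have shortest paths with many more than $h$ arcs. In the distributed setting, Ghaffari and Trygub [12] compute exact distances with polylogarithmically many messages per arc, in about $n$ rounds. We know of no earlier exact algorithm with nearly linear worst-case work and time close to $h$, even for nonnegative lengths.

In this paper we give such an algorithm for integer lengths without negative cycles. More generally, for every $t$ we compute a vector $x$ with

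$$x^*\le x\le x^J(t),\tag{1}$$

where $x^*$ is the vector of distances and $x^J(t)$ is the $t$th Jacobi iterate. The work is $\tilde O(m)$ and the parallel time is $\tilde O(t)$. Here $\tilde O$ hides factors polylogarithmic in $n$ and in the largest magnitude of a length. If some lengths are negative, the bounds are expectations. It is important that (1) is an inequality: under standard hypotheses of fine-grained complexity, computing $x^J(t)$ itself requires essentially $mt$ operations [13].

We use a penalty on each arc, as in $\epsilon$-relaxation and scaling methods [14,15], and a bucket search in the manner of Dial [16]. Recursion on the range of distances appears in [12], where the two halves of the range are treated one after the other. Two devices allow us to treat all parts of the range at once. The penalty is raised slightly after every pass, so that each iterate tells the nodes when to act in the next pass. In addition, a node whose label falls far enough is retired, because it is then provably at least as accurate as $x^J(t)$.

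## 2. COMPARISON RESULTS.

Let the nodes be $1,\dots,n$, with destination 1, and let $a_{ij}$ be the length of arc $(i,j)$. For a walk $P$, we write $a(P)$ for its length and $|P|$ for its number of arcs. Logarithms are to base 2.

**Assumption 1:** a) The lengths are integers with $|a_{ij}|\le W$, where $W$ is a positive integer.
b) No cycle has negative length, and every node has a path to node 1.

We discard loops and arcs leaving node 1. Given sets $U(s)$ of nodes, let $x^U_1(s)=0$ for all $s$. For $i\ne1$, let $x_i^U(0)=\infty$ and

$$x_i^U(s+1)=\begin{cases}\min_j\{a_{ij}+x_j^U(s)\},& i\in U(s),\\ x_i^U(s),& i\notin U(s).\end{cases}\tag{2}$$

The Jacobi sequence $x^J$ is obtained by updating all nodes at every stage. Thus $x_i^J(t)$ is the least length of a walk from $i$ to 1 with at most $t$ arcs. Every sequence $x^U$ is nonincreasing, and [1, Prop. 1] states that $x^*\le x^J(s)\le x^U(s)$ for all $s$.

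Our algorithms proceed in *rounds*. In a round, some nodes $j$ *announce* a number, which is received by all $i$ such that $(i,j)$ is an arc. A silent node will always know the round in which it is next due, unless it receives a new number first. A round whose announcements cross $k$ arcs can therefore be simulated on a PRAM with $\tilde O(k+1)$ amortized work and $\tilde O(1)$ time. To do so, keep the nodes in buckets indexed by the round in which they are due, and use sorting and prefix sums to take minima and to refile nodes.

We first reduce (1) to a sequence of *phases*. Fix $t$, and let $h_i$ be the least number of arcs on a path from $i$ to 1. In a breadth-first search, each node with $h_i\le t$ takes the label $y_i=Wh_i$ and announces it in round $h_i$. The other nodes output $\infty$ and are removed; this does not affect $x^J(t)$.

Each remaining node is either *live* or *frozen*. At the start of a phase with parameter $\lambda>0$, we require that $y\ge x^*$, that node 1 is frozen, and that

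$$y_i\le x_i^J(t)\quad\text{if $i$ is frozen},\qquad y_i\le a_{ij}+2\lambda+y_j\quad\text{if $(i,j)$ is an arc and $i$ is live}.\tag{3}$$

This holds initially with $\lambda=W$ and only node 1 frozen.

Within a phase, let $E$ be the set of arcs $(i,j)$ with $i$ live, and let $K=2\lambda t$. Define the *floor* $g$ by $g_i=y_i-K$ for live $i$ and $g_i=y_i$ for frozen $i$. A vector $x$ is *admissible* if $g\le x\le y$ and $x\ge x^*$. For a *penalty* $\mu\ge0$, we say that $x$ *$\mu$-satisfies* a set $F\subset E$ if

$$x_i\le\max\{g_i,\ a_{ij}+\mu+x_j\},\qquad\forall (i,j)\in F.\tag{4}$$

The task of the phase is to find an admissible $x$ that $\lambda$-satisfies $E$. We then freeze the nodes with $x_i=g_i$, replace $y$ by $x$, and halve $\lambda$. We stop as soon as $2\lambda t<1$.

**Lemma 1:** Every phase preserves the above requirements. There are at most $1+\log(2tW)$ phases, and at termination the vector $\lfloor y\rfloor$ satisfies (1).

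**Proof:** Take a walk that attains $x_i^J(t)$, and let $k$ be its first frozen node. The part after $k$ has at most $t$ arcs, so its length is at least $x_k^J(t)\ge y_k$. Summing (3) over the part before $k$, we obtain

$$y_i\le x_i^J(t)+2\lambda t.\tag{5}$$

Hence $g\le x^J(t)$, and the newly frozen nodes meet the first condition in (3). A node that stays live has $x_i>g_i$, so (4) gives the second condition with $\lambda/2$ in place of $\lambda$. The number of phases is clear. At termination, (5) yields $x_i^*\le y_i<x_i^J(t)+1$, and both $x_i^*$ and $x_i^J(t)$ are integers. **Q.E.D.**

We now describe the basic step of a phase. For admissible $z$ and $\mu>0$, let $C_\mu^F(z)$ be the largest vector $x\le z$ that $\mu$-satisfies $F$. It exists because $g$ is such a vector and (4) is preserved by componentwise suprema. It is admissible because $x^*$ is also such a vector.

Write $x'=C_\mu^F(z)$, and call $i$ *improved* if $x_i'<z_i$. Every improved node $i$ has a *tight* arc $(i,j)\in F$, meaning that

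$$x_i'=\max\{g_i,\ a_{ij}+\mu+x_j'\};$$

otherwise $x_i'$ could be increased.

A *sweep* uses a nondecreasing *clock* $\tau_i:[g_i,z_i]\to\{1,\dots,M\}$ at each node. It starts with $x=z$, and in round 0 every node announces its label. In round $r=1,\dots,M$, node $j$ announces $x_j$ if $x_j<z_j$, if $\tau_j(x_j)\le r$, and if it has not announced since round 0. Whenever $j$ announces $\xi$, every $i$ with $(i,j)\in F$ performs

$$x_i:=\min\big\{x_i,\ \max\{g_i,\ a_{ij}+\mu+\xi\}\big\}.\tag{6}$$

Each node announces at most twice, and $x$ remains admissible whatever the clocks are.

**Lemma 2:** Suppose that $\tau_i(x_i')>\tau_j(x_j')$ for every tight arc $(i,j)$ whose two ends are improved. Then the sweep ends with $x=x'$, and every node $i$ announces $x_i'$.

**Proof:** Since $x'$ $\mu$-satisfies $F$, the update (6) preserves the inequality $x\ge x'$. In particular, a node that is not improved keeps the label $x_i'$ and announces it in round 0.

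We show by induction on $r$ that an improved node $i$ with $\tau_i(x_i')=r$ announces $x_i'$ in round $r$. Let $(i,j)$ be tight. Either $j$ is not improved or $\tau_j(x_j')<r$. In both cases $j$ announces $x_j'$ before round $r$, after which $x_i=x_i'$. Node $i$ is silent in rounds $1,\dots,r-1$, because $\tau_i(x_i)\ge\tau_i(x_i')=r$ throughout. **Q.E.D.**

**Proposition 1:** Let Assumption 1 hold, suppose that all lengths are nonnegative, and let $t\ge1$ and $\Lambda=\log(2tW)$. There is a deterministic algorithm that computes a vector satisfying (1) in $T=O(t\Lambda^3)$ rounds, in which every node announces $O(\Lambda^2)$ numbers of $O(\Lambda)$ bits. A node needs to know only $t$, $W$, its own arcs, and whether it is the destination. Furthermore, if $U(s)$ is the set of nodes that announce in round $s$, for $s=0,\dots,T-1$, then

$$x^J(T)\le x^U(T)\le x^J(t).\tag{7}$$

**Proof:** Consider a phase. We have $K\ge1$ and $0\le y_i\le tW$. Let $L=\lceil\Lambda\rceil$ and $\delta=\lambda/(L+1)$, so that $K/\delta=2t(L+1)$ is an integer.

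A *$k$-block* is the set of nodes whose values $y_i$ lie in an interval $[q2^kK,(q+1)2^kK)$, where $q$ is an integer. Let $F_k$ consist of the arcs of $E$ whose ends lie in the same $k$-block. Then $F_L=E$. We compute

$$x^0=C_\delta^{F_0}(y),\qquad x^k=C_{(k+1)\delta}^{F_k}(x^{k-1}),\quad k=1,\dots,L.$$

The vector $x^L$ accomplishes the task of the phase. We show that each $x^k$ is obtained by a single sweep with $M=2K/\delta+1$. The nodes learn which of their arcs belong to each $F_k$ from the first announcement of $y$.

For $k=0$, let $\alpha$ be the left end of the interval containing $y_i$, and use the clock $\tau_i(\xi)=1+\lfloor(\xi-\alpha+K)/\delta\rfloor$. The two ends of a tight arc $(i,j)$ share the same $\alpha$, and $x_i^0\ge x_j^0+\delta$. Thus Lemma 2 applies.

For $k\ge1$, write $z=x^{k-1}$, $x'=x^k$ and $\mu=(k+1)\delta$. Fix a $k$-block, and let $B$ be the midpoint of its interval. Its nodes with $y_i<B$ form one $(k-1)$-block, and those with $y_i\ge B$ form another. We claim that

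$$x_i'\ge B-K\qquad\text{for every improved node $i$ of the block}.\tag{8}$$

Take an improved node $i$ of the block with least $x_i'$, and a tight arc $(i,j)$. Since $x_j'<x_i'$, node $j$ is not improved. Hence $z_i>\max\{g_i,a_{ij}+\mu+z_j\}$, which shows that $(i,j)\notin F_{k-1}$. One of $y_i,y_j$ is therefore at least $B$, and $x_i'\ge\max\{g_i,g_j\}\ge B-K$. This proves (8).

We use the clock $\tau_i(\xi)=1+\lfloor\sigma_i(\xi)/\delta\rfloor$, where

$$\sigma_i(\xi)=\begin{cases}\max\{0,\ \xi-B+K\},&\xi<B,\\ \xi-z_i+2K,&\xi\ge B.\end{cases}$$

For $\xi\in[g_i,z_i]$, the first expression lies in $[0,K)$ and the second in $[K,2K]$, so the clock is nondecreasing. Let $(i,j)$ be a tight arc with both ends improved. Then $x_i'\ge a_{ij}+\mu+x_j'\ge x_j'+\delta$, and there are three cases.

(i) If $x_i'<B$, then (8) gives $\sigma_i(x_i')-\sigma_j(x_j')=x_i'-x_j'\ge\delta$.

(ii) If $x_j'<B\le x_i'$, then $\tau_j(x_j')\le K/\delta<\tau_i(x_i')$.

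(iii) If $x_j'\ge B$, then $y_i,y_j\ge B$, so $(i,j)\in F_{k-1}$. Since $z_i>g_i$, we have $z_i\le a_{ij}+\mu-\delta+z_j$. It follows that $x_i'-z_i\ge x_j'-z_j+\delta$.

In each case $\tau_i(x_i')>\tau_j(x_j')$, so Lemma 2 applies.

By Lemma 1, there are $O(\Lambda^2)$ sweeps in all, each of $O(t\Lambda)$ rounds. All labels lie in $[0,tW]$ and are multiples of the last value of $\delta$, which gives the bound on their size.

It remains to prove (7). The left inequality is the result of [1]. Every label held by a node $i\ne1$, including its initial one, is at least $a_{ij}+\xi$ for some $\xi$ announced earlier by some $j$. Since $x^U$ is nonincreasing, induction on $s$ shows that a number announced by $i$ in round $s$ is at least $x_i^U(s+1)$. The final labels $y_i$ are all announced, and the finite components of $x^U(T)$ are integers. Hence $x^U(T)\le\lfloor y\rfloor\le x^J(t)$. **Q.E.D.**

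Proposition 1 is an approximate converse to the comparison in [1]. No schedule can be ahead of the Jacobi iteration. However, a locally computed schedule matches $t$ Jacobi stages after a polylogarithmic slowdown, while updating each component only polylogarithmically often. For $t\le n$, its PRAM simulation takes $\tilde O(m)$ work and $\tilde O(t)$ time.

## 3. NEGATIVE ARC LENGTHS.

When lengths may be negative, labels need not increase along tight arcs, and the blocks of Section 2 are of no use. We replace them by the directed low-diameter decompositions of Bernstein, Nanongkai and Wulff-Nilsen [9]. As in Fischer et al. [11], we draw several independent decompositions at each scale and work from small scales to large ones. Our task is to keep every search within $\tilde O(t)$ rounds, although shortest paths may have far more than $t$ arcs.

Since $x^J(n)=x^*$ and $x^J$ is nonincreasing, we may assume that $t$ is a power of 2 with $t\le2n$. We fix a phase and now set

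$$L=\lceil\log n\rceil,\qquad\delta=\frac{\lambda}{4(L+1)(1+\log t)}.$$

Thus $K/\delta=\tilde O(t)$. "With high probability" means with probability at least $1-n^{-b}$, for a constant $b$ of our choice.

For a walk $P$ in $E$ from $i$ to $j$, let $V_\mu(P,\xi)$ be the value that reaches $i$ when $\xi$ is passed back from $j$ through the maps $\xi\mapsto\max\{g_u,a_{uv}+\mu+\xi\}$ of the arcs $(u,v)$ of $P$. Explicitly,

$$V_\mu(P,\xi)=\max\Big\{\xi+a(P)+\mu|P|,\ \max_Q\big(g_{e(Q)}+a(Q)+\mu|Q|\big)\Big\}.\tag{9}$$

Here $Q$ ranges over the proper prefixes of $P$, including the empty one, and $e(Q)$ is the last node of $Q$.

Let $x'=C_\mu^F(z)$. Tight arcs cannot form a cycle, since the length of that cycle would be negative. Following them from an improved node $i$, we therefore obtain a *tight path* $P$ to a node $j$ that is not improved, and $x_i'=V_\mu(P,z_j)$.

Finally, let $R_\mu^F(z)$ be the result of round 0 of a sweep. It satisfies $C_\mu^F(z)\le R_\mu^F(z)\le z$.

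**Lemma 3:** a) Let $\varphi$ and $z$ be admissible. Suppose that $\varphi$ $(\mu-\delta)$-satisfies $F$, and that $z_i=g_i$ whenever $\varphi_i=g_i$. Then $C_\mu^F(z)$ is computed by one sweep of $O(K/\delta)$ rounds.

b) Let $q_i\in\{0,\dots,n-1\}$ be such that $q_i\le q_j$ for all $(i,j)\in F$. Suppose we are given an admissible vector that $\nu$-satisfies the arcs of $F$ with $q_i=q_j$. Then $L$ sweeps as in (a) and $L$ further rounds, all on subsets of $F$, produce an admissible vector that $(\nu+L\delta)$-satisfies $F$.

**Proof:** a) Use $\tau_i(\xi)=1+\lfloor(\xi-\varphi_i+K)/\delta\rfloor$. If $i$ is improved, then $z_i>g_i$, and so $\varphi_i>g_i$. For a tight arc $(i,j)$ we thus have $\varphi_i\le a_{ij}+\mu-\delta+\varphi_j$. This gives $x_i'-\varphi_i\ge x_j'-\varphi_j+\delta$, and Lemma 2 applies.

b) Group the nodes by the value of $\lfloor q_i/2^s\rfloor$, and let $F_s$ consist of the arcs of $F$ inside groups. Then $F_L=F$. Suppose that $\varphi$ $(\mu-\delta)$-satisfies $F_s$. By (a), one round and one sweep compute

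$$\varphi'=C_\mu^{F_s}\big(R_\mu^{F_{s+1}}(\varphi)\big).$$

Every arc of $F_{s+1}\setminus F_s$ leads from an even-numbered group to an odd-numbered one. Neither operation changes a label in an odd-numbered group, because all arcs of $F_{s+1}$ that start in such a group stay in it and are already satisfied. The arcs of $F_{s+1}\setminus F_s$ are therefore satisfied after the first operation and remain so. Hence $\varphi'$ $\mu$-satisfies $F_{s+1}$, and the result follows by induction. **Q.E.D.**

For $(i,j)\in E$, define

$$c_{ij}=a_{ij}+y_j-y_i,\qquad \ell_{ij}=\lceil c_{ij}/\lambda\rceil+3.$$

By (3), $\ell_{ij}$ is a positive integer. For every walk $P$ in $E$,

$$c(P)/\lambda\le\ell(P)\le c(P)/\lambda+4|P|.\tag{10}$$

A *decomposition* is an ordered partition of the nodes. An arc is *backward* if it leads from a later part to an earlier one. A decomposition has *diameter at most $\Delta$* if, for any $i,j$ in the same part, $E$ contains a walk from $i$ to $j$ of $\ell$-length at most $\Delta$. The walk may leave the part. In that case

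$$c(P)\ge-\lambda\Delta\qquad\text{for every walk $P$ in $E$ whose ends lie in the same part}.\tag{11}$$

Indeed, $P$ can be closed by a walk $Q$ with $c(Q)\le\lambda\Delta$, and $c(P)+c(Q)=a(P)+a(Q)\ge0$.

The next lemma is a version of the decompositions in [9,10]. We include a proof because we need the time to be proportional to $\Delta$. It uses the random partition of [17] and the least-element lists of [18].

**Lemma 4:** For $\Delta\in\{1,2,4,\dots,t\}$, a random decomposition can be computed in $\tilde O(\Delta)$ time and $\tilde O(m)$ expected work, with the following properties. Its diameter is at most $\Delta$ with high probability. Each arc $(i,j)\in E$ is backward with probability at most $\beta\ell_{ij}/\Delta$, where $\beta=O(\log^2n)$.

**Proof:** For $\Delta=1$, use singletons. Otherwise, start from a single part, and split a part $S$ as follows. Distances $d$ refer to $\ell$ in the subgraph induced by $S$.

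Sample $O(\log n)$ nodes of $S$, and search from each of them in both directions up to distance $\Delta/2$. By Hoeffding's inequality, with high probability this estimates to within $|S|/8$ the sizes of the out-ball and the in-ball of radius $\Delta/2$ of every node. A node is an *out-center* if the estimate for its out-ball is at most $5|S|/8$. Failing that, it is an *in-center* if the estimate for its in-ball is at most $5|S|/8$.

Choose $r$ uniformly in $\{1,\dots,\Delta/2\}$, and independently rank the centers in random order. The ball of a center is its out-ball or its in-ball of radius $r$, according to its type. Assign each node to the first center whose ball contains it. The unassigned nodes form the *core*. Replace $S$ by the parts of the in-centers in increasing rank, then the core, then the parts of the out-centers in decreasing rank. Repeat this in parallel on all parts other than cores, for $\lceil\log_{4/3}n\rceil$ levels.

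Suppose that all estimates are accurate. The part of a center then has at most $3|S|/4$ nodes, so the final parts are cores or singletons. A node of a core is not a center, so both of its balls of radius $\Delta/2$ contain more than half of $S$. Any two nodes of a core are therefore within distance $\Delta$.

Suppose that the splitting of $S$ makes $(i,j)$ backward, and let $s$ be the first center whose ball contains $i$ or $j$. Either $s$ is an out-center whose ball contains $i$ but not $j$, or it is an in-center whose ball contains $j$ but not $i$. In the first case, $d(s,i)\le r<d(s,i)+\ell_{ij}$, and $s$ is ranked before all other out-centers that are at least as close to $i$. For the $k$th closest out-center, these independent events have probabilities at most $2\ell_{ij}/\Delta$ and $1/k$. The second case is symmetric. Summing over $k$ and over the levels gives the bound with $\beta=O(\log^2n)$.

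Since $\ell$ is positive and integral, each search takes $O(\Delta)$ rounds and uses each arc once. To compute the assignment, node $j$ maintains in round $\rho=0,\dots,r$ the first out-center $s$ with $d(s,j)\le\rho$. Each change is forwarded along the arcs $(j,k)$ with delay $\ell_{jk}$. The changes at $j$ are records of a random permutation, so their expected number is $O(\log n)$. In-centers are treated symmetrically. **Q.E.D.**

We now show how to account for all walks of $\ell$-length $O(\Delta)$ with polylogarithmically many sweeps. Let $N$ be a sufficiently large multiple of $L$.

**Lemma 5:** Let $F\subset E$ and let $z$ be admissible. Let $D_1,\dots,D_N$ be decompositions from Lemma 4 with parameter $\Delta$, independent of each other and of $(F,z)$. Suppose that for each $k$ we have an admissible vector $v^k$ that $\nu$-satisfies the arcs inside the parts of $D_k$, and let $\mu\ge\nu+(L+1)\delta$. With $\tilde O(m)$ work and $\tilde O(t)$ time, we can compute admissible vectors $z'$ and $x$ such that:

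a) $C_\mu^F(z')\le x\le z'\le z$.

b) If $z_i'\ne z_i$, then $g_i\ge v_j^k+a(P)$ for some $k$ and some possibly empty walk $P$ in $F$ from $i$ to a node $j$.

c) With high probability, $x_i\le V_\mu(P,z_j')$ for all $i,j$ and all walks $P$ in $F$ from $i$ to $j$ with $\ell(P)\le34\Delta$.

**Proof:** Let $F^k$ consist of the arcs of $F$ that are not backward in $D_k$. Lemma 3(b) turns $v^k$ into an admissible vector $\varphi^k$ that $(\mu-\delta)$-satisfies $F^k$. Set $z_i'=g_i$ if $\varphi_i^k=g_i$ for some $k$, and $z_i'=z_i$ otherwise. This vector is admissible.

The vector with components $\min_P\{v_j^k+a(P)\}$, where $P$ ranges over the walks in (b), is at most $v^k$ and $0$-satisfies $F$. It therefore stays below every vector formed in Lemma 3(b), and in particular below $\varphi^k$. This proves (b).

Let $H=\lceil68\beta\rceil$. For each $k$, apply the map $C_\mu^{F^k}\circ R_\mu^F$ to $z'$ a total of $H+1$ times. By Lemma 3(a) with $\varphi=\varphi^k$, each application takes one round and one sweep. Let $x$ be the componentwise minimum of the $N$ results. None of these operations goes below $C_\mu^F(z')$, which proves (a).

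If a walk $P$ in $F$ from $i$ to $j$ traverses backward arcs of $D_k$ at most $H$ times, then $x_i\le V_\mu(P,z_j')$. Indeed, the first application accounts for the part of $P$ after its last backward arc. Each further application accounts for one more backward arc and for the stretch of $F^k$ that precedes it.

For each $i,j$ and each $\xi\in\{z_j,g_j\}$, fix a walk that minimizes $V_\mu(P,\xi)$ among the finitely many walks in (c), if there are any. These at most $2n^2$ walks do not depend on the decompositions. By Lemma 4 and Markov's inequality, each of them has more than $H$ backward traversals in $D_k$ with probability at most $1/2$. Since $z_j'\in\{z_j,g_j\}$, statement (c) fails with probability at most $2n^22^{-N}$. **Q.E.D.**

**Proposition 2:** Under Assumption 1, for every $t\ge1$ there is a randomized algorithm that always returns a vector satisfying (1), with $\tilde O(m)$ expected work and $\tilde O(t)$ expected parallel time.

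**Proof:** By Lemma 1, it suffices to carry out one phase within these bounds. Draw $2N$ independent decompositions for each parameter $2^s$, $s=0,\dots,\log t$. We invoke Lemmas 4 and 5 polylogarithmically many times, so with probability at least $1/2$ all of their high probability conclusions hold. Assume for now that they do.

Let $\nu_s=\lambda/4+s(L+1)\delta$. Then $\nu_s+(L+1)\delta\le\lambda/2$ for $s\le\log t$. For each decomposition $D$ with parameter $2^s$, let $F(D)$ be the set of arcs of $E$ inside its parts. We first compute, by induction on $s$, the vectors

$$v^D=C_{\nu_s}^{F(D)}(y).$$

By applying (11) to tight paths, we see that $v_i^D\ge y_i-\lambda2^s$. For $s=0$ the parts are singletons and $v^D=y$.

Let $\Delta=2^s$, and let $D$ have parameter $2\Delta\le t$. Apply Lemma 5 with $F=F(D)$, $z=y$, $\mu=\nu_{s+1}$, and $N$ decompositions with parameter $\Delta$. For a walk $P$ in $F$ from $i$ to $j$, (11) gives

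$$v_j^k+a(P)\ge y_i+c(P)-\lambda\Delta\ge y_i-3\lambda\Delta>y_i-K.$$

Thus $z_i'=y_i$ for live $i$, by Lemma 5(b). The same is trivially true for frozen $i$, so $z'=y$.

A tight path $P$ of $v^D$ satisfies $c(P)+\mu|P|<0$, by (9). Since $c(P)\ge-2\lambda\Delta$ and $\mu\ge\lambda/4$, we obtain $|P|<8\Delta$. Then (10) yields $\ell(P)\le32\Delta$. Parts (a) and (c) of Lemma 5 now show that the output is exactly $v^D$. This completes the induction.

We finish with two applications of Lemma 5 in which $F=E$ and $\Delta=t$. They use disjoint sets of $N$ decompositions.

The first application has $z=y$ and $\mu=3\lambda/4$. Its output $w$ satisfies

$$w_i\le V_{3\lambda/4}(P,y_j)\qquad\text{for every walk $P$ in $E$ from $i$ to $j$ with }|P|\le8t.\tag{12}$$

This is immediate if the right-hand side is at least $y_i$. Otherwise $c(P)<0$, so $\ell(P)\le32t$ and Lemma 5(c) applies.

The second application has $z=w$ and $\mu=\lambda$. It returns $z'\le w$ and $x$. Let $x'=C_\lambda^E(z')$. We claim that every tight path of $x'$ has fewer than $8t$ arcs. If not, let $P$ consist of the first $8t$ arcs of such a path, leading from an improved node $i$ to some node $j$. Since $(\lambda/4)|P|=K$, Eqs. (9) and (12) give

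$$x_i'=V_\lambda(P,x_j')\ge V_\lambda(P,y_j-K)\ge V_{3\lambda/4}(P,y_j)\ge w_i\ge z_i'.$$

This contradicts the fact that $i$ is improved, and proves the claim.

A tight path $P$ from $i$ to $j$ also satisfies $y_j-K+a(P)\le x_i'\le y_i$, so $c(P)\le K$. By (10), $\ell(P)\le2t+32t=34t$. Lemma 5 then gives $x=x'$, and this vector $\lambda$-satisfies $E$.

Whatever the random choices, all computed vectors are admissible, and the number and length of the sweeps are fixed. We test whether the final vector $\lambda$-satisfies $E$, and repeat the phase with fresh randomness if it does not. The expected number of attempts is at most 2. **Q.E.D.**

## 4. APPLICATIONS.

Let Assumption 1 hold, and let $h$ be the first $t$ for which $x^J(t)=x^*$. We need not know $h$. Compute a vector satisfying (1) for $t=1,2,4,\dots$, and stop when $x_i\le a_{ij}+x_j$ holds for every arc. Since $x_1=0$, this test implies $x\le x^*$, and hence $x=x^*$. It is passed once $t\ge h$. A breadth-first search on the arcs for which equality holds then gives a shortest path tree in $h$ more rounds. Distributing the work of each step over $p$ processors, we find the exact distances in time

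$$\tilde O(m/p+h),\qquad\text{for every }p\ge1.$$

The bound is deterministic for nonnegative lengths, and holds in expectation otherwise. For comparison, every schedule of the form (2) needs at least $h$ stages, by [1]. It must also update every node $i\ne1$, and so examine every arc. Thus, for any number of processors, no such schedule is faster by more than a polylogarithmic factor, even one chosen with knowledge of the solution.

The second application is to distributed computation in the CONGEST model. Here every arc is a two-way link that carries $O(\log n)$ bits per round, and $D$ now denotes the diameter of the resulting unweighted network. Suppose that the lengths are nonnegative integers bounded by a polynomial in $n$, and that there are $k$ destinations. Nodes that cannot reach a destination cause no difficulty, since the initial search removes them.

For $t\le n$, we run Proposition 1 for all destinations, with random delays as in [3]. Each destination chooses its starting time uniformly in $\{1,\dots,k\}$ and sends it along with the initial search. At a given step, a given node announces in each of the $k$ runs independently, with probability $O(k^{-1}\log^2n)$. By the Chernoff bound, with high probability no node makes more than $O(\log^2n)$ announcements in any step. We therefore obtain (1) for all $k$ destinations in $\tilde O(k+t)$ rounds.

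The restriction to $t$ arcs can be removed by sampling, as in [19]. Select each node with probability $\Theta(t^{-1}\log n)$, and treat the selected nodes as additional destinations. Fix one shortest path for each pair of nodes. With high probability, the selected nodes cut all of these paths into pieces with at most $t$ arcs. By (1), the labels corresponding to these pieces are exact, and no label is too small. The selected nodes now broadcast their $\tilde O((n/t)(k+n/t))$ labels, which takes that many rounds plus $O(D)$. Every node can then compute its distances to the $k$ destinations locally. With $t=\lceil\max\{\sqrt{nk},\,n^{2/3}\}\rceil$, we obtain exact distances in directed graphs, with high probability, in

$$\tilde O\big(\sqrt{nk}+n^{2/3}+D\big)\ \text{rounds}.$$

A bound close to $\sqrt{nk}+D$ was known for approximate distances in undirected graphs [20]. For $k=n$ we recover the $\tilde O(n)$ bound of Bernstein and Nanongkai [21].

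Some limitations should be noted. Our bounds depend on $\log W$, so the algorithms are not strongly polynomial, and we have not tried to reduce the many logarithmic factors in Proposition 2. The number $h$ is a lower bound for schedules of the form (2), but not for algorithms that add shortcut arcs; when $h$ is large, the methods of [5–8] can be faster. Finally, the proofs rely on the fact that each component of the Bellman–Ford mapping is attained on a single arc, and we make no claim about other monotone iterations.

## REFERENCES

1. J.N. Tsitsiklis, *A Comparison of Jacobi and Gauss–Seidel Parallel Iterations*, Appl. Math. Lett. 2 (1989), 167–170.
2. P.N. Klein, S. Subramanian, *A Randomized Parallel Algorithm for Single-Source Shortest Paths*, J. Algorithms 25 (1997).
3. D. Nanongkai, *Distributed Approximation Algorithms for Weighted Shortest Paths*, Proceedings of STOC 2014.
4. U. Meyer, P. Sanders, *Δ-Stepping: A Parallelizable Shortest Path Algorithm*, J. Algorithms 49 (2003).
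5. V. Rozhoň, B. Haeupler, A. Martinsson, C. Grunau, G. Zuzic, *Parallel Breadth-First Search and Exact Shortest Paths and Stronger Notions for Approximate Distances*, Proceedings of STOC 2023.
6. N. Cao, J.T. Fineman, *Parallel Exact Shortest Paths in Almost Linear Work and Square Root Depth*, Proceedings of SODA 2023.
7. V. Ashvinkumar, A. Bernstein, M. Probst Gutenberg, T. Saranurak, *Parallel Reachability and Shortest Paths on Non-sparse Digraphs: Near-linear Work and Sub-square-root Depth*, arXiv:2605.03892 (2026).
8. G. Hoppenworth, G.Z. Li, S. Mahabadi, J. Tarnawski, *Semi-Streaming Reachability and Shortest Paths in $n^{1/3+o(1)}$ Passes*, arXiv:2611.05061 (2026).
9. A. Bernstein, D. Nanongkai, C. Wulff-Nilsen, *Negative-Weight Single-Source Shortest Paths in Near-Linear Time*, Proceedings of FOCS 2022.
10. V. Ashvinkumar, A. Bernstein, N. Cao, C. Grunau, B. Haeupler, Y. Jiang, D. Nanongkai, H.-H. Su, *Parallel, Distributed, and Quantum Exact Single-Source Shortest Paths with Negative Edge Weights*, Proceedings of ESA 2024.
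11. N. Fischer, B. Haeupler, R. Latypov, A. Roeyskoe, A.L. Sulser, *A Simple Parallel Algorithm with Near-Linear Work for Negative-Weight Single-Source Shortest Paths*, Proceedings of SOSA 2025.
12. M. Ghaffari, A. Trygub, *A Near-Optimal Low-Energy Deterministic Distributed SSSP with Ramifications on Congestion and APSP*, arXiv:2409.15470 (2024).
13. T. Kociumaka, A. Polak, *Bellman–Ford Is Optimal for Shortest Hop-Bounded Paths*, Proceedings of ESA 2023.
14. D.P. Bertsekas, J.N. Tsitsiklis, "Parallel and Distributed Computation: Numerical Methods," Prentice Hall, 1989.
15. A.V. Goldberg, *Scaling Algorithms for the Shortest Paths Problem*, SIAM J. Comput. 24 (1995).
16. R.B. Dial, *Algorithm 360: Shortest-Path Forest with Topological Ordering*, Comm. ACM 12 (1969).
17. G. Calinescu, H. Karloff, Y. Rabani, *Approximation Algorithms for the 0-Extension Problem*, Proceedings of SODA 2001.
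18. E. Cohen, *Size-Estimation Framework with Applications to Transitive Closure and Reachability*, J. Comput. System Sci. 55 (1997).
19. J.D. Ullman, M. Yannakakis, *High-Probability Parallel Transitive-Closure Algorithms*, SIAM J. Comput. 20 (1991).
20. M. Elkin, O. Neiman, *Hopsets with Constant Hopbound, and Applications to Approximate Shortest Paths*, arXiv:1605.04538 (2016).
21. A. Bernstein, D. Nanongkai, *Distributed Exact Weighted All-Pairs Shortest Paths in Near-Linear Time*, Proceedings of STOC 2019.
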